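\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pa}{\operatorname{pa}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\bfseries A Complete Graphical Criterion for Estimating\\ Causal Sensitivity Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp sensitivity curves and robustness values can now be computed for general
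discrete causal models, but it is not known when they can be estimated from a
sample. This paper gives a necessary and sufficient condition on the graph. A
closure rule assigns a set of variables, the core, to each district, and the
graph is called anchored if the variables of each core share one unobserved
cause. On an anchored graph, the sensitivity curve of every individual-level
assumption is uniformly estimable at the root-$n$ rate, including at the boundary
of compatibility with the data. So is the robustness value, provided the curve is
not flat where it reaches zero. Away from that boundary, the same holds for
unconfoundedness and all other population-level assumptions. Every graph that is
not anchored has a problem for which no estimator is uniformly consistent, even
with all observed cells bounded away from zero. On such a graph, every
semialgebraic, lower semicontinuous family of monotone curves occurs, up to
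scale, as a family of sensitivity curves. The paper also determines the best rate
of a confidence band on any graph, establishes the limit law required by
subsampling on anchored graphs, and shows that every design has an anchored
relaxation with the same baseline.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Applied researchers increasingly report how much of an assumption they can give
up before losing their conclusion. In the natural sensitivity analysis of
\citet{duarte2026}, the amount given up is a proportion $\theta$ of the
population, such as the share of defiers or of confounded units. The analysis
returns the sharp bound on an effect as a function of $\theta$, and the
robustness value at which that bound reaches zero. Both are values of polynomial
programs, so they are available for any discrete design.

These programs take the population distribution as input, whereas the researcher
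has a sample. \citet[Appendix~D]{duarte2026} obtains confidence limits under the
hypothesis that the estimated bound has a root-$n$ limit law, and verifies the
hypothesis for finite maxima and minima of smooth functions. Two cases are left
open there: general polynomial programs, and distributions at the boundary of
compatibility with the model.

The obstacle is not only technical. Consider an encouragement design that also
records a baseline covariate and a placebo outcome. Section~\ref{sec:placebo}
gives such a design in which the robustness value of the average treatment effect
(ATE) is $1/10$ if the encouragement has no average effect on the placebo. If that
effect is positive, however small, the robustness value is $1$. No sample size
separates these cases uniformly.

This paper determines exactly which graphs permit such behavior. The answer
depends on the \emph{relaxed} graph, which encodes the assumptions that the
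analysis retains. In each district, start from the variables that have an observed
parent. Whenever one of them is affected by one unobserved cause but not by
another, add the common children of the two causes, and repeat. I call the result
the core, and call the graph \emph{anchored} if each core has a common unobserved
cause.

There are three contributions. First, Theorem~\ref{thm:main} shows that anchoring
is necessary and sufficient for uniform root-$n$ estimation of all
individual-level sensitivity analyses on a graph. There is no intermediate class:
on every other graph, even uniform consistency fails. The same criterion applies to
ordinary sharp bounds. Theorem~\ref{thm:population} extends the positive half to
population-level assumptions. Second, Theorem~\ref{thm:universal} describes what
happens without anchoring. Sensitivity curves then obey no restriction of shape
beyond the elementary ones, and every rate $n^{-r/2}$ with $r\in(0,1]$ rational
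is a minimax rate for some robustness value. Third, Section~\ref{sec:inference}
addresses the two open cases with a rate-optimal confidence band and a limit
theorem.

\section{Related Literature}
\label{sec:related}

Sensitivity to a proportion of confounded units is studied by \citet{bonvini2022},
and inference on the point at which a conclusion breaks down by
\citet{masten2020}. The measure of violation used below is the mixture index of
\citet{rudas1994}, applied to principal strata. Recent work gives inference for
broad classes of bounds that are linear or linear-fractional in the latent
distribution \citep{ji2023,semenova2026}. \citet{fang2019} treat functionals that
are known to be directionally differentiable. \citet{voronin2025} shows that the
value of a linear program with estimated coefficients need not be uniformly
estimable. None of these results identifies the causal graphs on which uniform
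estimation is possible.

The closest graphical work concerns computation. \citet{duarte2024} reduce
discrete causal problems to polynomial programs. \citet{sachs2023} give sufficient
conditions for the program to be linear, and \citet{bellot2026} gives a necessary
and sufficient criterion on the graph and the query. The statistical dividing line
is different. The estimable problems below include estimands that multiply
probabilities from several districts, and the nonconvex programs produced by
relaxing unconfoundedness.

The proofs borrow several ideas. The positive half combines the district
factorization of \citet{tian2002} with the error bound of \citet{hoffman1952}.
Treating observed roots as inputs to a single hidden variable follows
\citet{fritz2012}. Nonconvexity caused by independent hidden sources is known from
\citet{branciard2012}, and the link between perfect agreement and a common
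ancestor from \citet{steudel2015}. Theorem~\ref{thm:universal} is a universality
theorem in the sense of \citet{mnev1988}. Its proof adapts a device from
zero-knowledge proofs, in which a secret is split into two shares and one is opened
at random \citep[see][]{benor1988}. The rate bounds use moduli of continuity as in
\citet{donoho1991}, and the limit theorem is related to the differentiability
results of \citet{bolte2009}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

A graph $\cG$ consists of a directed acyclic graph on the observed variables $V$
and a family $\cU$ of subsets of $V$. These sets cover $V$, and none contains
another \citep{evans2016}. Each $F\in\cU$ is the set of children of a disturbance
$U_F$, and the disturbances are independent and otherwise arbitrary. The
\emph{districts} are the connected components of $V$ under the relation of sharing
a disturbance. I call $\cG$ an acyclic directed mixed graph (ADMG) if $\cU$ is the
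family of maximal cliques of this relation.

Each variable $X_v$ takes finitely many values. Its response function $R_v$ maps
values of its observed parents $\pa(v)$ to values of $X_v$, and is determined by
the disturbances $U_F$ with $v\in F$. The vector $R=(R_v)$ is the principal
stratum. Its law is denoted by $\mu$, the law of the observed variables by $p$, and
the empirical law of $n$ independent observations by $\widehat p_n$. Norms are
Euclidean.

\subsection{Sensitivity problems}

\begin{definition}[Sensitivity problem]
\label{def:problem}
A sensitivity problem on $\cG$ consists of finite state spaces and the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{Retained restrictions}: for each district $D$, a set $\Omega_D$ of
permitted values of $R_D$. The relaxed model $\cM$ contains the laws $\mu$
generated by $\cG$ under which every $R_D\in\Omega_D$ almost surely.
\item A \emph{relaxed assumption}: a nonempty compact semialgebraic set $\cC$ of
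laws on strata. The proportion of violators is
\[
\rho(\mu)=\min\{t\in[0,1]:\mu\geq(1-t)\nu\text{ for some }\nu\in\cC\}.
\]
\item An \emph{estimand}: a Lipschitz semialgebraic function $\cE$ on $\cM$.
\end{enumerate}
The problem is \emph{individual-level} if $\cC=\{\nu:\nu(\cV)=0\}$ for a set of
strata $\cV$, in which case $\rho(\mu)=\mu(\cV)$. Otherwise it is
\emph{population-level}.
\end{definition}

A semialgebraic set is a finite Boolean combination of polynomial inequalities, and
a function is semialgebraic if its graph is. The quantity $\rho$ is the least weight
of the unrestricted component in the augmented model of \citet{duarte2026}.
Monotonicity, exclusion and individual-level no-interaction assumptions can all be
retained under (i). Every linear combination of counterfactual probabilities
satisfies (iii). So does the local average treatment effect (LATE) when the first
stage is bounded below, since its denominator can then be truncated without effect.

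Because the disturbances can be given finite supports of bounded size
\citep{rosset2018}, $\cM$ is compact and semialgebraic. Let $\cM(p)$ contain the
laws in $\cM$ that produce $p$, and call $p$ \emph{compatible} if $\cM(p)$ is
nonempty. The lower sensitivity curve and the robustness value of a positive effect
are
\begin{align*}
L_p(\theta)&=\min\{\cE(\mu):\mu\in\cM(p),\ \rho(\mu)\leq\theta\},
\qquad\theta\in\mathbb R,\\
\theta^\star(p)&=\inf\big(\{\theta\in[0,1]:L_p(\theta)\leq0\}\cup\{1\}\big),
\end{align*}
with $\min\varnothing=+\infty$. Upper curves are obtained by changing the sign of
$\cE$.

\subsection{Measuring estimation error}

A curve can be infinite at small $\theta$ and can jump, so errors are allowed along
both axes. For nonincreasing $L$ and $L'$, define
\[
\Delta(L',L)=\inf\{\varepsilon\geq0:
L'(\theta)\geq L(\theta+\varepsilon)-\varepsilon\text{ for all }\theta\},
\]
which measures how far $L'$ falls below $L$. The L\'evy distance is
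$d(L,L')=\max\{\Delta(L,L'),\Delta(L',L)\}$. If nothing is relaxed, so that
$\rho\equiv0$, then $d(L_p,L_{p'})$ is the absolute difference between two ordinary
sharp bounds.

Two familiar difficulties occur on almost any graph: conditioning events can be
rare, and a curve can be flat where it reaches zero. To set them aside, let $\cP_c$
contain the compatible laws whose cells are all either zero or at least $c$. Say
that $p$ has \emph{margin} $a>0$ if
\[
|L_p(\theta)|\geq a\,|\theta-\theta^\star(p)|\qquad\text{for all }\theta\in[0,1].
\]
Neither condition keeps $p$ away from the boundary of the compatible set.

\section{Theory for Estimating Sensitivity Curves}
\label{sec:theory}

\subsection{The criterion}

\begin{definition}[Core and anchored graph]
\label{def:core}
The \emph{core} $K_D$ of a district $D$ is the smallest set $K$ that contains every
variable of $D$ with an observed parent and satisfies, for all $F,F'\in\cU$,
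\begin{equation}
\label{eq:closure}
K\cap(F\setminus F')\neq\varnothing\quad\Longrightarrow\quad F\cap F'\subseteq K.
\end{equation}
The graph is \emph{anchored} if every core is contained in some $F\in\cU$.
\end{definition}

Applying \eqref{eq:closure} until nothing changes decides the criterion in
polynomial time. To interpret the rule, note that a variable with an observed parent
has unobserved potential outcomes. Suppose it receives $U_F$ but not $U_{F'}$. For a
common child of the two disturbances, $U_{F'}$ then acts as a randomized treatment,
so that child also has unobserved responses. The core collects all variables that
carry hidden information in this way.

\subsection{Individual-level relaxations}

\begin{theorem}[Estimability dichotomy]
\label{thm:main}
Let $\cG$ be any graph.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\cG$ is anchored. For every individual-level problem on $\cG$ and
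every $c>0$, there is a constant $C$ such that
\begin{equation}
\label{eq:lipschitz}
\Delta(L_{p'},L_p)\leq C\|p'-p\|
\qquad\text{for all }p\in\cP_c\text{ and all compatible }p'.
\end{equation}
There are estimators $\widehat L_n$ and $\widehat\theta_n$ such that, for all $n$
and all $p\in\cP_c$,
\[
\E_p\,d(\widehat L_n,L_p)\leq\frac{2C}{\sqrt n},
\qquad
\E_p|\widehat\theta_n-\theta^\star(p)|\leq\frac{2C(1+1/a)}{\sqrt n},
\]
where the second bound applies when $p$ has margin $a$.

\item Suppose $\cG$ is not anchored. There are an individual-level problem on $\cG$
with a linear estimand, constants $c,a>0$, and a segment $\cP\subseteq\cP_c$ of
strictly positive laws, each with margin $a$ and $0<L_p(0)<\infty$, such that for
every $n$ and all estimators,
\[
\sup_{p\in\cP}\Pr\nolimits_p\{d(\widehat L_n,L_p)\geq a\}\geq\tfrac12,
\qquad
\sup_{p\in\cP}\Pr\nolimits_p\{|\widehat\theta_n-\theta^\star(p)|\geq\tfrac13\}
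\geq\tfrac12.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:anchored} and~\ref{app:unanchored}.
In part (ii), the ordinary sharp bound $L_p(1)$ is itself discontinuous on $\cP$.
Anchoring therefore also characterizes the graphs on which sharp bounds are always
uniformly estimable.

Part (i) rests on the next result. On an anchored graph, the data enter the
constraints only through their right-hand sides. Let $O$ be the set of variables
that belong to no core.

\begin{proposition}[Reduction for anchored graphs]
\label{prop:reduction}
Let $\cG$ be anchored and $p$ compatible. For each district $D$, there are a finite
set $\Xi_D$ of maps from values of $X_O$ to values of $R_{K_D}$, a zero--one matrix
$B_D$, and a vector $b_D(p)$ of products of observed conditional probabilities, such
that $\cM(p)$ consists exactly of the laws
\begin{equation}
\label{eq:mu}
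\mu(r)=p_O(r_O)\prod_D\pi_D\{\xi:\xi(r_O)=r_{K_D}\},
\end{equation}
where $\pi_D$ ranges over $\Pi_D(p)=\{\pi\in\mathbb R_+^{\Xi_D}:B_D\pi=b_D(p)\}$.
Both $\Xi_D$ and $B_D$ depend on $p$ only through its support.
\end{proposition}

\subsection{Population-level relaxations}

For an assumption such as unconfoundedness, $\rho$ is nonlinear and need not be
Lipschitz. A mixture weight does, however, respond well to adding mass to $\mu$,
and this suffices away from the boundary of the \emph{relaxed} model. Let
$\cP_c^\circ$ contain the compatible laws $p\geq c$ for which every $\Pi_D(p)$
contains a vector with all entries at least $c$. If $p$ is strictly positive and all
nearby laws are compatible, then a neighborhood of $p$ lies in some $\cP_c^\circ$
(Lemma~\ref{lem:interior}).

\begin{theorem}[Population-level estimability]
\label{thm:population}
On an anchored graph, Theorem~\ref{thm:main}(i) holds for every sensitivity problem,
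with $\cP_c^\circ$ in place of $\cP_c$. The constant $C$ does not depend on the
relaxed assumption $\cC$.
\end{theorem}

The relaxed assumption may itself be a model on a graph that is not anchored. This
gives a general remedy, which is to let the violators be confounded across the core.

\begin{corollary}[Anchored relaxation]
\label{cor:repair}
Given $\cG$, form $\cG^+$ by adding to $\cU$ each core that lies in no member of
$\cU$, and deleting the members it contains. Then $\cG^+$ is anchored. If $\cC$ is a
baseline model on $\cG$, the problem on $\cG^+$ that relaxes $\cC$ and retains no
restrictions is covered by Theorem~\ref{thm:population}, and its value $L_p(0)$ is
the sharp bound under the baseline.
\end{corollary}

What becomes estimable is the curve in the L\'evy distance. Its value at the single
point $\theta=0$ can remain unstable.

\subsection{Sensitivity curves without anchoring}

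In every problem, $L_p(\theta)$ is semialgebraic and lower semicontinuous in
$(p,\theta)$, and nonincreasing in $\theta$. Without anchoring, nothing else
constrains its shape.

\begin{theorem}[Universality]
\label{thm:universal}
Suppose $\cG$ is not anchored. Let $f:[0,1]^2\to[-\frac12,\frac12]$ be semialgebraic,
lower semicontinuous, and nonincreasing in its second argument. There are an
individual-level problem on $\cG$ with a linear estimand, a number
$\delta\in(0,\frac14]$, and distinct laws $p_s$, affine in $s$ and with a common
support, such that
\[
L_{p_s}(\delta\theta)=\delta f(s,\theta)\qquad\text{for all }s,\theta\in[0,1].
\]
If $\cG$ is an ADMG, the laws $p_s$ can be taken strictly positive.
\end{theorem}

\begin{corollary}[All rational rates occur]
\label{cor:rates}
Suppose $\cG$ is not anchored, and let $r\in(0,1]$ be rational. There is a problem
on $\cG$, with laws $p_s$ as above, for which
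\[
\inf_{\widehat\theta_n}\ \sup_{s\in[0,1]}
\E_{p_s}|\widehat\theta_n-\theta^\star(p_s)|\asymp n^{-r/2},
\]
although every $L_{p_s}$ is a line of slope $-1/4$ on $[0,\delta]$ that crosses zero
inside that interval.
\end{corollary}

\subsection{Statistical Inference}
\label{sec:inference}

Following \citet{duarte2024}, one can replace the data constraint by a confidence
region. Define
\[
\underline L_n(\theta)=\min\{L_{p'}(\theta):\|p'-\widehat p_n\|\leq t_n\},
\qquad t_n=\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n}.
\]
This is one polynomial program for each $\theta$, and $\widehat p_n$ need not be
compatible. Call a random nonincreasing curve a \emph{valid band} if, under every
compatible $p$, it is at most $L_p$ at all $\theta$ with probability at least
$1-\alpha$. The first point at which a valid band is nonpositive is a lower
confidence limit for $\theta^\star$.

\begin{theorem}[Optimal confidence bands]
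\label{thm:band}
For every sensitivity problem on every graph, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\underline L_n$ is a valid band for every $n$.
\item Let $p$ be compatible and strictly positive. Either
$\Delta(\underline L_n,L_p)=0$ with probability tending to one, or there is a
rational $r>0$ such that $\Delta(\underline L_n,L_p)=O_P(n^{-r/2})$ and no sequence
of valid bands achieves $o_P(n^{-r/2})$ at $p$.
\item If $\cG$ is anchored, then with probability at least $1-\alpha$ the band covers
$L_p$ and $\Delta(\underline L_n,L_p)\leq2Ct_n$. This holds for all $p\in\cP_c$ in
individual-level problems, and for all $p\in\cP_c^\circ$ in any problem.
\end{enumerate}
\end{theorem}

Part (iii) covers individual-level problems at the boundary of compatibility. The
next result supplies the limit law assumed by \citet{duarte2026}, without a closed
form for the bound.

\begin{theorem}[Limit law and subsampling]
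\label{thm:subsampling}
Consider any sensitivity problem on an anchored graph. Suppose $p$ is strictly
positive and all laws near $p$ are compatible. Let $T$ be either of the following:
\begin{enumerate}[label=(\alph*)]
\item $T(p')=L_{p'}(\theta)$, where $L_p(\theta)<\infty$ and $\theta$ lies outside a
finite set that depends on $p$;
\item $T(p')=\theta^\star(p')$, where $p$ has a positive margin.
\end{enumerate}
Then $\sqrt n\{T(\widehat p_n)-T(p)\}$ converges in distribution to a law with no
atom except possibly at zero. Let $\widehat q$ be the $(1-\alpha)$-quantile of
$\sqrt m\{T(\widehat p_m)-T(\widehat p_n)\}$ over subsamples of size $m$, where
$m\to\infty$ and $m/n\to0$. For every fixed $\gamma>0$,
\[
\liminf_{n\to\infty}\Pr\nolimits_p\Big\{T(\widehat p_n)
-\frac{\max(\widehat q,\gamma)}{\sqrt n}\leq T(p)\Big\}\geq1-\alpha.
\]
\end{theorem}

Infeasible samples may be assigned any fixed value. The floor $\gamma$ can be
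arbitrarily small and only guards against the atom at zero. Both theorems are proved
in Appendix~\ref{app:inference}.

\section{Estimability in Standard Scenarios}
\label{sec:scenarios}

\subsection{Instrumental variables and classic confounding}

A graph with one disturbance per district is anchored. This includes the
instrumental variable (IV) graph, with or without a direct effect of the instrument,
the front-door graph, and confounding of treatment and outcome given observed
covariates. Table~\ref{tab:graphs} gives further cases. Its first row is the graph
used by \citet{duarte2026} to relax exogeneity of an instrument. Each of the IV and
confounding relaxations in that paper thus takes place on an anchored graph, and the
results above apply to them with any finite state spaces. In the confounding model
every observed law is compatible, so Theorem~\ref{thm:subsampling} applies at every
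strictly positive $p$.

\begin{table}[htp]
\centering\small
\caption{\textbf{The criterion in districts with several disturbances.} In the last
row only $Y$ has an observed parent, and the failure arises through rule
\eqref{eq:closure}.}
\label{tab:graphs}
\begin{tabular}{llll}
\toprule
Directed edges & Shared disturbances & Core & Anchored\\
\midrule
$Z\to A\to Y$ & $\{A,Y\},\{Z,Y\}$ & $\{A,Y\}$ & yes\\
$A\to Y$ & $\{A,W\},\{W,Y\}$ & $\{W,Y\}$ & yes\\
$Z\to A\to Y$ & $\{A,W\},\{W,Y\}$ & $\{A,W,Y\}$ & no\\
$Y_1\leftarrow A\to Y_2$ & $\{A,Y_1\},\{A,Y_2\}$ & $\{A,Y_1,Y_2\}$ & no\\
$A\to Y$ & $\{A,W_1\},\{W_1,W_2\},\{W_2,Y\}$ & $\{W_1,W_2,Y\}$ & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An encouragement design with a placebo outcome}
\label{sec:placebo}

The proof of Theorem~\ref{thm:main}(ii) uses restrictions built for the purpose. The
following example uses none. Let $Z\to A\to Y$ and $Z\to Q$, where $Z$ is randomized,
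$Q$ is a placebo outcome, and all four variables are binary. A baseline covariate
$(S,W)\in\{0,1\}^2$ shares one disturbance with $(A,Y)$ and another with $Q$. The
estimand is the ATE of $A$ on $Y$, and the relaxed assumption is $Y(1)\geq Y(0)$.

For $\varepsilon\in[0,\frac12]$, generate $p_\varepsilon$ from independent draws as
follows, where $\oplus$ is addition modulo two. The instrument is a fair coin, and
$A(z)=A(0)\oplus z$ with $A(0)$ fair. With probability $1/5$, $Y(a)=a$, and otherwise
$Y$ is a fair coin unaffected by $A$. With probability $\varepsilon$, $Q(z)=z$ and
$S=0$. Otherwise, $Q$ is a fair coin unaffected by $Z$, and $S$ is fair. Finally,
$W=A(0)$ if $S=0$ and $W=Q$ if $S=1$. These laws are affine in $\varepsilon$ and have
a common support.

\begin{proposition}[A discontinuous robustness value]
\label{prop:placebo}
If $\varepsilon>0$, then $L_{p_\varepsilon}(\theta)=1/5$ for all $\theta\geq0$, and
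$\theta^\star=1$. If $\varepsilon=0$, then $L_{p_0}(\theta)=1/10-\theta$ on
$[0,1/5]$, and $\theta^\star=1/10$.
\end{proposition}

The data force the product of two unobserved proportions to vanish. Any effect on the
placebo makes one of them positive, and so forces the other to be zero. The proof is
in Appendix~\ref{app:placebo}.

\section{Conclusion}

Whether natural sensitivity analysis always admits root-$n$ inference can be read from
the relaxed graph. Anchored graphs guarantee it under the conditions stated above,
whatever the complexity of the assumption being relaxed. Every other graph supports
arbitrary semialgebraic curves and defeats uniform estimation.

The criterion concerns all problems on a graph, so a particular problem on a graph that
is not anchored can still be regular. The positive results assume finite state spaces
and retained restrictions that exclude strata within a district. Their constants depend
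on the state spaces and may be large.

\appendix

\section{Proofs for Anchored Graphs}
\label{app:anchored}

\subsection{The reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Variables in $O$ have no observed parent, so $R_O=X_O$. Split $O$ into its connected
components $O_j$ under the relation of sharing a disturbance. Each $F\in\cU$ meets at
most one component. Let $O_j$ lie in the district $D$. If $F$ and $F'$ contain the same
$u\in O_j$, then $F\cap K_D=F'\cap K_D$, since otherwise \eqref{eq:closure} would put
$u$ in $K_D$. By connectedness, all members of $\cU$ that meet $O_j$ have the same
intersection $T_j$ with $K_D$.

A \emph{table} for $D$ is a family $\xi=(\xi_v)_{v\in K_D}$ in which $\xi_v$ assigns a
response function of $v$ to each value of $(x_{O_j}:v\in T_j)$. I claim that $\cG$
generates exactly the laws of $R$ obtained as follows. Draw each $X_{O_j}$ from a law
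that the disturbances meeting $O_j$ can generate. Draw one table for each district from
an arbitrary law $\pi_D$. Make all draws independent, and set $R_v=\xi_v(X_O)$ for each
core variable.

To realize such a law, append the table of $D$ to a disturbance whose children include
$K_D$, which exists by anchoring. A variable $v\in T_j$ receives every disturbance that
meets $O_j$, so these determine $X_{O_j}$ and $v$ can evaluate $\xi_v$.

Conversely, take a model on $\cG$, and let $W_j$ collect the disturbances that meet
$O_j$. For each $x$ in the support of $X_{O_j}$, independently draw $W_j^x$ from the law
of $W_j$ given $X_{O_j}=x$. Draw $X_{O_j}$ independently from its marginal law, and
replace $W_j$ by $W_j^{X_{O_j}}$. This preserves the joint law. A core variable $v$
depends on $W_j$ only if $v\in T_j$. Fixing all the $W_j^x$ of its district, and any
disturbance whose children lie inside the core, therefore defines a table. This table is
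independent of $X_O$ and of the tables of other districts. The claim and \eqref{eq:mu}
follow.

Since $p$ is compatible, $p_O$ is an admissible law for $X_O$. By independence, the
retained restriction holds if and only if $\pi_D$ is supported on the set $\Xi_D$ of
tables that give $R_D\in\Omega_D$ at every $x_O$ in the support of $p_O$.

Order the variables topologically, with $O$ first. For $v\in K_D$, let
\[
\beta_v(x_{\leq v})=\pi_D\{\xi:\xi_u(x_O)(x_{\pa(u)})=x_u
\text{ for all }u\in K_D\text{ with }u\leq v\}.
\]
The model probability of $x_{\leq v}$ is $p_O(x_O)$ times one factor for each district.
The factor is $\beta_u$ at the last core variable $u\leq v$ of that district, or $1$ if
there is none. Passing from $x_{<v}$ to $x_{\leq v}$ changes only the factor of the
district of $v$. By induction along the order, the model produces $p$ if and only if
\begin{equation}
\label{eq:rows}
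\beta_v(x_{\leq v})=\prod_{u\in K_D,\ u\leq v}p(x_u\mid x_{<u})
\qquad\text{whenever }v\in K_D\text{ and }p(x_{<v})>0.
\end{equation}
No condition is needed when $p(x_{<v})=0$, because the induction then gives model
probability zero to $x_{<v}$ and its extensions. Equations \eqref{eq:rows} and
$\sum_\xi\pi_D(\xi)=1$ form the system $B_D\pi_D=b_D(p)$.
\end{proof}

\subsection{Stability and estimation}

\begin{lemma}
\label{lem:stability}
Let $\cG$ be anchored. There is a constant $C$, depending only on the relaxed model and
$c$, with the following property. Let $p\in\cP_c$, let $\mu'\in\cM(p')$, and put
$\varepsilon=\|p-p'\|$. Then some $\mu\in\cM(p)$ satisfies
$\|\mu-\mu'\|\leq C\varepsilon$. If $p\in\cP_c^\circ$, one can also require
$\mu\geq(1-C\varepsilon)\mu'$.
\end{lemma}

\begin{proof}
By enlarging $C$, assume that $\varepsilon$ is below any fixed threshold. For
$\varepsilon\leq c/2$, the support of $p'$ contains that of $p$. Represent $\mu'$ by
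vectors $\pi_D'$ as in \eqref{eq:mu}, and let $\Xi_D$ and $B_D$ be those of $p$. Then
$\pi_D'$ is supported on $\Xi_D$. It satisfies each equation \eqref{eq:rows} of $p$, with
$p'$ in place of $p$ on the right. The conditioning events involved have probability at
least $c/2$ under both laws, so $\|B_D\pi_D'-b_D(p)\|=O(\varepsilon)$.

The theorem of \citet{hoffman1952} states that if $\{\pi\geq0:B\pi=b\}$ is nonempty,
every $\pi'\geq0$ lies within distance $H\|B\pi'-b\|$ of it, where $H$ depends only on
$B$. There are finitely many supports, and hence finitely many matrices. Thus some
$\pi_D\in\Pi_D(p)$ is within $O(\varepsilon)$ of $\pi_D'$, and \eqref{eq:mu} gives the
first claim.

Now let $p\in\cP_c^\circ$, and choose $\pi_D^\circ\in\Pi_D(p)$ with entries at least $c$.
The vector $e=b_D(p)-B_D\pi_D'$ lies in the range of $B_D$. With $B_D^+$ the
pseudoinverse, set
\[
\pi_D=(1-t)\pi_D'+t\pi_D^\circ+(1-t)B_D^+e .
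\]
Then $B_D\pi_D=b_D(p)$. If $t$ is a sufficiently large multiple of $\varepsilon$, the
last two terms have a nonnegative sum, so $\pi_D\geq(1-t)\pi_D'\geq0$. Also
$p_O\geq(1-O(\varepsilon))p_O'$. Hence \eqref{eq:mu} gives
$\mu\geq(1-O(\varepsilon))\mu'$, which implies $\|\mu-\mu'\|=O(\varepsilon)$.
\end{proof}

\begin{lemma}
\label{lem:margin}
If $p$ has margin $a$, then
$|\theta^\star(p')-\theta^\star(p)|\leq(1+1/a)\,d(L_p,L_{p'})$.
\end{lemma}

\begin{proof}
Take $\varepsilon>d(L_p,L_{p'})$ and $\theta=\theta^\star(p)+\varepsilon/a$. If
$\theta+\varepsilon<1$, the margin gives $L_p(\theta)\leq-\varepsilon$, so
$L_{p'}(\theta+\varepsilon)\leq0$. In either case
$\theta^\star(p')\leq\theta+\varepsilon$. In the other direction, if
$0\leq\theta<\theta^\star(p)-\varepsilon-\varepsilon/a$, then
$L_{p'}(\theta)\geq L_p(\theta+\varepsilon)-\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:population}]
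Given $\mu'\in\cM(p')$, take $\mu$ from Lemma~\ref{lem:stability}. The estimand changes
by $O(\varepsilon)$. In an individual-level problem, so does $\rho$. In any problem with
$p\in\cP_c^\circ$, the inequality $\mu'\geq(1-\rho(\mu'))\nu$ implies
$\mu\geq(1-\rho(\mu')-C\varepsilon)\nu$. Therefore
$\rho(\mu)\leq\rho(\mu')+C\varepsilon$, whatever $\cC$ is. This proves
\eqref{eq:lipschitz}.

Let $\widetilde p$ be a point of the compact class $\cP_c$, or $\cP_c^\circ$, nearest to
$\widehat p_n$. Put $\widehat L_n=L_{\widetilde p}$ and
$\widehat\theta_n=\theta^\star(\widetilde p)$. Then
$\E\|\widetilde p-p\|\leq2\E\|\widehat p_n-p\|\leq2/\sqrt n$. Apply \eqref{eq:lipschitz}
in both directions, and then Lemma~\ref{lem:margin}.
\end{proof}

\begin{lemma}
\label{lem:interior}
Let $\cG$ be anchored. If $p$ is strictly positive and all laws near $p$ are compatible,
then a neighborhood of $p$ lies in $\cP_c^\circ$ for some $c>0$.
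\end{lemma}

\begin{proof}
Fix a representation \eqref{eq:mu} at $p$ and a district $D$. Let $\pi^u$ be uniform on
$\Xi_D$, and replace $\pi_D$ by the signed vector $\pi^t=(1+t)\pi_D-t\pi^u$. The
resulting observed vector $p^t$ sums to one and tends to $p$ as $t\to0$. It is therefore
a positive compatible law for small $t>0$. By linearity its marginals factor as in the
proof of Proposition~\ref{prop:reduction}, so $b_D(p^t)=B_D\pi^t$. For any
$\widetilde\pi\in\Pi_D(p^t)$, the vector $\pi^\circ=(\widetilde\pi+t\pi^u)/(1+t)$ is
strictly positive and belongs to $\Pi_D(p)$. For $p'$ near $p$, the vector
$\pi^\circ+B_D^+\{b_D(p')-b_D(p)\}$ belongs to $\Pi_D(p')$ and has entries bounded away
from zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
The districts are unchanged. Each old core $K$ still satisfies \eqref{eq:closure},
because any pair that includes the new set $K$ has its intersection inside $K$. The new
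core is thus contained in $K$, and $\cG^+$ is anchored. Every law generated by $\cG$ is
generated by $\cG^+$, and $\rho(\mu)=0$ exactly when $\mu\in\cC$.
\end{proof}

\section{Proofs for Graphs That Are Not Anchored}
\label{app:unanchored}

Fix a district $D$ whose core $K$ lies in no member of $\cU$. Write
$\cY(p)=\{(\rho(\mu),\cE(\mu)):\mu\in\cM(p)\}$. Theorem~\ref{thm:main}(ii) and
Theorem~\ref{thm:universal} follow from one statement.

\begin{proposition}
\label{prop:encoding}
Let $\Gamma\subseteq[0,1]^3$ be compact and semialgebraic, with nonempty slices
$\Gamma_s=\{(x,y):(s,x,y)\in\Gamma\}$ for all $s\in[0,1]$. There are an individual-level
problem on $\cG$ with a linear estimand, a number $\delta\in(0,\frac14]$, and laws
$p_{s,\eta}$, continuous on $[0,1]^2$, such that
\[
\cY(p_{s,\eta})\supseteq\{(\delta x,\delta(y-\tfrac12)):(x,y)\in\Gamma_s\}.
\]
Equality holds if $\eta=0$ or if $\cG$ is an ADMG. For fixed $\eta$, the laws are
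distinct, affine in $s$, and have a common support. They are strictly positive if
$\eta>0$.
\end{proposition}

The proof first encodes $\Gamma$ in two independent hidden symbols held by the core. It
then reverses the closure rule, until only variables with observed parents hold hidden
information. That information is finally stored in potential outcomes.

\subsection{Encoding by two independent symbols}

\begin{lemma}
\label{lem:bilinear}
There are finite sets $I_1,I_2$, a map $\chi$ from $I_1\times I_2$ onto a finite set, two
symbols $i',i''\in I_1$, a number $\delta\in(0,\frac14]$, and distinct strictly positive
laws $\lambda_s$, affine in $s$, with the following property. As $\zeta_1\in I_1$ and
$\zeta_2\in I_2$ range over independent random symbols with
$\chi(\zeta_1,\zeta_2)\sim\lambda_s$, the pair $(\Pr(\zeta_1=i'),\Pr(\zeta_1=i''))$
ranges over exactly $\delta\Gamma_s$.
\end{lemma}

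\begin{proof}
A closed semialgebraic set is a finite union $\bigcup_k\bigcap_l\{f_{kl}\geq0\}$ with
polynomials $f_{kl}$ \citep[Theorem~2.7.2]{bochnak1998}. Scale these to be at most $1$ on
the cube. A point of the cube lies in $\Gamma$ if and only if
$\prod_k\sum_l(f_{kl}-z_{kl})^2=0$ for some $z_{kl}\in[0,1]$. Introduce a variable for
each monomial up to the degree of this equation. Then $\Gamma$ is the projection on
$(x_1,x_2,x_3)$ of the solutions in a cube $[0,1]^M$ of one affine equation and of
equations $x_ix_j=x_l$, with distinct pairs $(i,j)$. Add the equation $x_1=s$.

Introduce nonnegative variables $\bar x_i$ and $y_i$ with $x_i+\bar x_i=1$ and
$y_i+\bar x_i=1$. The upper bounds $x_i\leq1$ are now redundant. Write each product
equation as $x_iy_j+\bar x_l=1$. In the affine equation, replace each term $-wx_i$ with
$w>0$ by $w\bar x_i-w$, and move constants to the right. Finally, add $1$ to both sides
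of every equation.

Each equation $e$ now says that a sum of terms equals a number $c_e(s)$, which is at
least $1$ because the system is solvable. Each term is a left factor times a right
factor. The left factor is an $x_i$, an $\bar x_i$ or a positive constant, and the right
factor is a $y_j$ or a positive constant. Let $I_1$ and $I_2$ list the left and right
factors, with a separate symbol for every occurrence of a constant. Distinct terms then
occupy distinct cells of $I_1\times I_2$.

Add to each list a constant symbol $0$ with value $1$. Add one-term equations that state
the products in the cells $(0,0)$, $(i,0)$ and $(0,j)$, for all constant symbols $i$ and
$j$. Add also one spare symbol to each list. Let $\chi$ have one class for the cells of
each equation, one class for the rest of row $0$, and one for all remaining cells. Let
$\lambda_s$ give probability $\delta^2c_e(s)$ to the class of equation $e$, and total
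probability $\delta$ to the classes that make up row $0$. For small $\delta$, this
defines a strictly positive law.

Suppose $\chi(\zeta_1,\zeta_2)\sim\lambda_s$. Row $0$ gives $\Pr(\zeta_1=0)=\delta$, and
the cell $(0,0)$ then gives $\Pr(\zeta_2=0)=\delta$. The other one-term equations show
that every constant symbol has probability $\delta$ times its value. The probabilities of
the variable symbols, divided by $\delta$, therefore solve the system. Conversely, given a
solution, give each symbol $\delta$ times its value and put the remaining mass on the
spare symbols. For small $\delta$ this is possible for all solutions, and it produces
$\lambda_s$. Take $i'$ and $i''$ to be the symbols of $x_2$ and $x_3$.
\end{proof}

\subsection{Placing the symbols in the district}

Say that $v$ \emph{knows} a random variable if it is almost surely a function of
$(U_F:v\in F)$. I use the following fact. If every member of a nonempty set $N$ knows a
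finite-valued random variable, then it is almost surely a function of
$(U_F:N\subseteq F)$. Indeed, by independence, conditioning successively on two families
of disturbances is the same as conditioning on their intersection.

A \emph{protocol with holders} $N\subseteq D$ specifies finite alphabets for a message
$m_v$ at each $v\in D$ and a secret $\sigma_v$ at each $v\in N$. It also specifies a set of
accepted values of $(m,\sigma)$, two target events determined by $(m,\sigma)$, and a law
for $m$. A \emph{solution} is a choice of disturbances, messages and secrets such that each
variable knows its own message and secret, $(m,\sigma)$ is accepted almost surely, and $m$
has the specified law. The \emph{range} of the protocol is the set of pairs of target
probabilities over all solutions. In the constructions below, only the message law depends
on $s$ or $\eta$.

\begin{lemma}
\label{lem:base}
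There is a protocol with holders $K$, message law $\lambda_s$, and range
$\delta\Gamma_s$.
\end{lemma}

\begin{proof}
Choose $F\in\cU$ with $K_1=F\cap K$ maximal under inclusion. Then $K_1$ is nonempty and
differs from $K$. Since $D$ is connected, a chain of successively intersecting members of
$\cU$ leads from $F$ to a member that meets $K\setminus F$. Let $F'$ be the first such
member of the chain, and $F''$ its predecessor. Since $F''\cap K\subseteq F$, the core
meets $F'\setminus F''$. By \eqref{eq:closure}, $F'\cap F''\subseteq K$, and hence
$F'\cap F''\subseteq F$. Thus there is a variable $w\in F\cap F'$. Put $K_2=F'\cap K$. By
maximality of $K_1$, no member of $\cU$ contains $K_1\cup K_2$.

Give each member of $K_1$ a secret in $I_1$ and each member of $K_2$ a secret in $I_2$,
with members of both holding a pair. Accept if the first secrets all equal some $\zeta_1$,
the second all equal some $\zeta_2$, and $m_w=\chi(\zeta_1,\zeta_2)$. All other alphabets
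are singletons. The targets are $\{\zeta_1=i'\}$ and $\{\zeta_1=i''\}$.

In a solution, $\zeta_j$ is a function of the disturbances whose children include $K_j$.
These two families are disjoint, so the symbols are independent. Conversely, any
independent pair can be realized by drawing $\zeta_1$ in $U_F$ and $\zeta_2$ in $U_{F'}$,
and then $w$ knows both. Lemma~\ref{lem:bilinear} gives the range.
\end{proof}

\begin{lemma}[Removing a holder]
\label{lem:remove}
Consider a protocol with holders $N$. Suppose $v,w\in N$ and $F,F'\in\cU$ satisfy
$v\in F\setminus F'$ and $w\in F\cap F'$. For $\eta\in[0,1]$, there is a protocol with
holders $N\setminus\{w\}$ whose range contains the original range. The ranges are equal if
$\eta=0$ or if $\cG$ is an ADMG. The new message law is the product of the old one and a
law that is affine in $\eta$ and strictly positive for $\eta>0$.
\end{lemma}

\begin{proof}
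Identify the alphabet of $\sigma_w$ with a cyclic group $\mathbb Z_q$. Choose
$u^\ast\in F'$. If $\cG$ is an ADMG, choose it to share no disturbance with $v$, which is
possible because $F'$ is a maximal clique that omits $v$.

Delete $\sigma_w$, and give $v$ two further secrets $\kappa_0,\kappa_1\in\mathbb Z_q$.
Append a bit $j_u$ to the message of each $u\in F'$, and write $j=j_{u^\ast}$. Append
$g,h\in\mathbb Z_q$ to the message of $w$. Accept if $g=\kappa_j$ and the original
protocol accepts with
\begin{equation}
\label{eq:decode}
\sigma_w=h-\kappa_0-\kappa_1.
\end{equation}
Define the targets by the same substitution. In the new message law, the old messages, the
bits, and the pair $(g,h)$ are independent, and $(g,h)$ is uniform. With probability
$1-\eta$ the bits are copies of one fair coin, and otherwise they are independent fair
coins.

Given an original solution, append independent uniform $\kappa_0,\kappa_1$ to $U_F$ and
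append the bits to $U_{F'}$. Set $g=\kappa_j$ and $h=\sigma_w+\kappa_0+\kappa_1$, both of
which $w$ knows. Conditionally on the bits and the original outputs, $(g,h)$ is a bijective
function of $(\kappa_0,\kappa_1)$ and so is uniform. This is a new solution with the same
target probabilities.

Conversely, take a new solution. Under either stated condition, $j$ is almost surely a
function of a family $U_{\mathcal A}$ of disturbances, none of which points to $v$. In an
ADMG, take the disturbances of $u^\ast$. If $\eta=0$, every member of $F'$ knows $j$, and
no other member of $\cU$ contains $F'$, so take $U_{F'}$ alone.

Fix $b\in\{0,1\}$. The event $\{j=b\}$ has probability $1/2$. By Fubini's theorem, there
is a value of $U_{\mathcal A}$ at which $g=\kappa_b$ for almost every value of the other
disturbances. Since $v$ knows $\kappa_b$, it does not depend on $U_{\mathcal A}$. Thus
$\kappa_b$ almost surely equals $g$ with $U_{\mathcal A}$ frozen at that value, and this is
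a function of the disturbances of $w$. So $w$ knows $\kappa_0$ and $\kappa_1$, and hence
knows the secret defined by \eqref{eq:decode}. This gives an original solution with the
same target probabilities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encoding}]
Let $N_0$ contain the variables of $D$ that have an observed parent. The core is built from
$N_0$ by adding one variable $w\in F\cap F'$ at a time, each justified by an earlier
variable $v\in F\setminus F'$. Start from Lemma~\ref{lem:base}, and apply
Lemma~\ref{lem:remove} to the added variables in reverse order, with the same $\eta$
throughout. The result is a protocol with holders $N_0$. Append an independent fair bit to
every message, so that each takes at least two values.

Make the variables outside $D$ binary and unrestricted. For $v\in D\setminus N_0$, let $X_v$
be its message. For $v\in N_0$, identify the secret alphabet with a cyclic group, and let
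$X_v$ consist of a message and a group element. Fix one configuration $x^v$ of the parents
of $v$. Retain the restriction that
\[
R_v(x_{\pa(v)})=\big(m_v,\ z_v+\sigma_v\mathbf 1\{x_{\pa(v)}=x^v\}\big),
\qquad v\in N_0,
\]
for some $m_v,z_v,\sigma_v$, and that $(m,\sigma)$ is accepted. There are at least two
parent configurations, so $R_v$ determines $(m_v,z_v,\sigma_v)$. Let $\cV$ be the first
target event, and let $\cE$ be the probability of the second minus $\delta/2$. Under
$p_{s,\eta}$, give the messages the law specified by the protocol, and make all other
observed coordinates independent and uniform.

Messages are observed, so every $\mu\in\cM(p_{s,\eta})$ gives a solution of the protocol.
Conversely, given a solution, draw the $z_v$ independently and uniformly, and let the
variables outside $D$ be independent fair coins. In topological order, each observed group
element is uniform given all messages and all earlier variables. The observed law is
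therefore $p_{s,\eta}$. The proposition now follows from Lemmas~\ref{lem:base}
and~\ref{lem:remove}.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Proposition~\ref{prop:encoding} to
$\Gamma=\{(s,x,y)\in[0,1]^3:y\geq f(s,x)+\frac12\}$, which is compact by lower
semicontinuity. Take $\eta=1$ for an ADMG and $\eta=0$ otherwise. Then
$L_{p_s}(\delta\theta)=\delta\min_{x\leq\theta}f(s,x)=\delta f(s,\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Take $f(s,\theta)=1/8-\theta/4-s^r/16$, so that $\theta^\star(p_s)=\delta(1/2-s^r/4)$.
Some cell probability is a nonconstant affine function of $s$, so there is an estimator
$\widehat s\in[0,1]$ with $\E|\widehat s-s|=O(n^{-1/2})$ uniformly. The inequality
$|\widehat s^{\,r}-s^r|\leq|\widehat s-s|^r$ gives the upper bound. For the lower bound,
the common support gives $\chi^2(p_s\|p_0)=O(s^2)$. If $s$ is a small multiple of
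$n^{-1/2}$, the two sample laws are within total variation $1/2$, while the robustness
values differ by a multiple of $n^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Proposition~\ref{prop:encoding} to $\Gamma=\{(s,0,1):s\in[0,1]\}\cup\{(0,1,0)\}$.
Put $y^+=(0,\delta/2)$ and $y^-=(\delta,-\delta/2)$, and let $N^\pm$ be the closed squares
of half-width $\delta/10$ centered at them. For every $\eta$, we have
$y^+\in\cY(p_{s,\eta})$ for all $s$, and $y^-\in\cY(p_{0,\eta})$. At $\eta=0$ there are no
other points.

The set $\{(s,\eta,y):y\in\cY(p_{s,\eta})\}$ is compact, because $\cM$ is compact and
$\rho$ and $\cE$ are continuous. Hence there is $\eta>0$ such that
$\cY(p_{s,\eta})\subseteq N^+\cup N^-$ for all $s$ and $\cY(p_{1,\eta})\subseteq N^+$. Fix
this $\eta$ and let $\cP=\{p_{s,\eta}:s\in[0,1]\}$. Its cells are bounded below by some
$c>0$. Each of its laws has $0<L_p(0)<\infty$, and has margin $a=0.4\delta$ because
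$|L_p|\geq0.4\delta$ everywhere.

The set of $s$ for which $\cY(p_{s,\eta})$ meets $N^-$ is closed, contains $0$, and omits
$1$. Let $s_0<1$ be its maximum. At $s_0$, we have $L(1)\leq-a$ and
$\theta^\star\leq1.1\delta<1/3$. At every $s>s_0$, we have $L\geq a$ everywhere and
$\theta^\star=1$. The two curves are at distance at least $2a$, and the two robustness
values differ by more than $2/3$. An estimate therefore cannot have error below the stated
threshold at both laws. For fixed $n$, the total variation distance between the two sample
laws tends to zero as $s\downarrow s_0$. Each supremum of error probabilities is thus at
least $1/2$.
\end{proof}

\section{Proofs for Statistical Inference}
\label{app:inference}

I use these standard facts \citep{bochnak1998}. A set defined from semialgebraic sets by
quantifiers is semialgebraic. A semialgebraic function of one variable is continuously
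differentiable outside a finite set. As $t\downarrow0$, it is either eventually zero or
asymptotic to $bt^r$ with $b\neq0$ and $r$ rational. A semialgebraic function on an open set
is continuous outside a set of smaller dimension. For nonempty semialgebraic $S$, the
frontier $\overline S\setminus S$ has smaller dimension than $S$.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
We have $\E\|\widehat p_n-p\|\leq n^{-1/2}$, and changing one observation changes this norm
by at most $\sqrt2/n$. The bounded differences inequality gives
$\|\widehat p_n-p\|\leq t_n$ with probability at least $1-\alpha$. On that event
$\underline L_n\leq L_p$, which proves (i). Define
\[
\omega(t)=\sup\{\Delta(L_{p'},L_p):p'\text{ compatible},\ \|p'-p\|\leq t\}.
\]
Then $\Delta(\underline L_n,L_p)\leq\omega(t_n+\|\widehat p_n-p\|)$. Together with
\eqref{eq:lipschitz}, this proves (iii).

For (ii), the function $\omega$ is finite and semialgebraic. It tends to zero with $t$.
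Otherwise there would be $\varepsilon>0$, laws $p_i\to p$ and $\mu_i\in\cM(p_i)$ with
$L_p(\rho(\mu_i)+\varepsilon)>\cE(\mu_i)+\varepsilon$. Along a subsequence,
$\mu_i\to\mu\in\cM(p)$. Compactness of $\cC$ gives $\rho(\mu)\leq\liminf\rho(\mu_i)$, so
$L_p(\rho(\mu_i)+\varepsilon)\leq\cE(\mu)$ for large $i$, a contradiction. Thus either
$\omega$ vanishes near zero, or $\omega(t)\sim bt^r$ with $b>0$ and $r>0$ rational. This
gives the upper bounds.

In the second case, choose compatible $p_n'$ within $\kappa/\sqrt n$ of $p$ with
$\Delta(L_{p_n'},L_p)\geq\omega(\kappa/\sqrt n)/2$. Since $p$ is strictly positive, for
small $\kappa>0$ the two sample laws are within total variation $(1-\alpha)/2$. Under $p$, a
valid band therefore lies below $L_{p_n'}$ with probability at least $(1-\alpha)/2$. On that
event its $\Delta$-distance below $L_p$ is at least $\omega(\kappa/\sqrt n)/2$, which is of
order $n^{-r/2}$.
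\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsampling}]
By Lemma~\ref{lem:interior} and Theorem~\ref{thm:population}, for $p'$ near $p$ and
$\varepsilon=O(\|p'-p\|)$,
\[
L_p(\theta+\varepsilon)-\varepsilon\leq L_{p'}(\theta)
\leq L_p(\theta-\varepsilon)+\varepsilon.
\]
Outside a finite set, $L_p$ is finite and Lipschitz near every $\theta$ at which it is
finite. Hence $|T(p')-T(p)|=O(\|p'-p\|)$ in case (a). Lemma~\ref{lem:margin} gives the same
bound in case (b).

Let $h$ range over the tangent space of the simplex, of dimension $k$, and put
$g(h,t)=\{T(p+th)-T(p)\}/t$. For $h$ in any fixed open ball and small $t>0$, this function
is bounded and semialgebraic. So $g(h)=\lim_{t\downarrow0}g(h,t)$ exists for every $h$, and
is positively homogeneous of degree one.

I claim that, for almost every $h$, $g(h',t)\to g(h)$ as $(h',t)\to(h,0)$. The discontinuity
set of $g(\cdot,\cdot)$ in $\{t>0\}$ has dimension at most $k$, so its closure meets
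$\{t=0\}$ in a set of dimension less than $k$. For $h$ outside this set, $g(\cdot,\cdot)$ is
continuous on small half-balls around $(h,0)$. Its limit values at $(h,0)$ then form an
interval. The graph of $g(\cdot,\cdot)$ has dimension $k+1$, so its frontier has dimension at
most $k$. The set of limit values is therefore finite for almost every $h$. A finite interval
is a point, which proves the claim.

Now $\sqrt n(\widehat p_n-p)$ converges to a Gaussian vector $G$ that is nondegenerate on
the tangent space. The extended continuous mapping theorem
\citep[Theorem~18.11]{vaart1998} gives
$\sqrt n\{T(\widehat p_n)-T(p)\}\rightsquigarrow g(G)$. Given its direction, $G$ has a
continuously distributed length. By homogeneity, the distribution function $J$ of $g(G)$ is
continuous except possibly at zero.

Under this weak convergence, the subsampling distribution function converges in probability
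to $J$ at each continuity point \citep[Theorem~2.2.1]{politis1999}. Let $q$ be the smallest
$(1-\alpha)$-quantile of $J$. If $q\leq\gamma$, the limit inferior of the coverage is at
least $J(\gamma)\geq1-\alpha$. If $q>\gamma$, then for each $x\in(0,q)$ we have
$\widehat q>x$ with probability tending to one, so it is at least $J(x)$. Letting
$x\uparrow q$ completes the proof.
\end{proof}

\section{Proof for the Placebo Design}
\label{app:placebo}

\begin{proof}[Proof of Proposition~\ref{prop:placebo}]
In the data, $S=0$ implies $A=W\oplus Z$, and $S=1$ implies $Q=W$. The instrument is
randomized and does not affect $(S,W)$. In any compatible model, therefore, $S=0$ implies
$A(0)\neq A(1)$, and $S=1$ implies $Q(0)=Q(1)$. Since $A$ and $Q$ share no disturbance,
\[
\Pr\{A(0)=A(1)\}\,\Pr\{Q(0)\neq Q(1)\}=0.
\]
If $\varepsilon>0$, the second factor is at least $\E[Q(1)-Q(0)]=\varepsilon$. Almost every
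unit then takes each treatment under exactly one value of $Z$, so
\[
\E Y(a)=\sum_z\Pr(Y=1,A=a\mid Z=z).
\]
The ATE is identified as $3/5-2/5$, and the generating model has no violators.

If $\varepsilon=0$, the same formula applied within $\{S=0\}$ shows that these units
contribute $1/10$ to the ATE. The other units contribute at least $-\theta$. To attain this
value, let $Q$ be a fair coin unaffected by $Z$, and draw a fair $S$ in the disturbance of
$(A,Y)$. Leave the units with $S=0$ as they were. For $S=1$, set $W=Q$, let $A(0)=A(1)=a$
with $a$ fair, and let $Y(a)=a$ with probability $3/5$. This reproduces $p_0$. The units with
$S=1$ and $Y(a)\neq a$ have mass $1/5$. Set $Y(1-a)=a$ for a mass $\theta\leq1/5$ of them,
and $Y(1-a)=Y(a)$ for all other units with $S=1$. The proportion of violators is $\theta$,
and the ATE is $1/10-\theta$.
\end{proof}

\begin{thebibliography}{99}\small

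\bibitem[Bellot(2026)]{bellot2026}
Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

\bibitem[Ben-Or et~al.(1988)]{benor1988}
Ben-Or, M., S. Goldwasser, J. Kilian, and A. Wigderson (1988). Multi-prover interactive
proofs: How to remove intractability assumptions. In \emph{Proceedings of the 20th ACM
Symposium on Theory of Computing}.

\bibitem[Bochnak et~al.(1998)]{bochnak1998}
Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bolte et~al.(2009)]{bolte2009}
Bolte, J., A. Daniilidis, and A. Lewis (2009). Tame functions are semismooth.
\emph{Mathematical Programming} 117.

\bibitem[Bonvini and Kennedy(2022)]{bonvini2022}
Bonvini, M. and E.~H. Kennedy (2022). Sensitivity analysis via the proportion of unmeasured
confounding. \emph{Journal of the American Statistical Association} 117.

\bibitem[Branciard et~al.(2012)]{branciard2012}
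Branciard, C., D. Rosset, N. Gisin, and S. Pironio (2012). Bilocal versus nonbilocal
correlations in entanglement-swapping experiments. \emph{Physical Review A} 85.

\bibitem[Donoho and Liu(1991)]{donoho1991}
Donoho, D.~L. and R.~C. Liu (1991). Geometrizing rates of convergence, II.
\emph{Annals of Statistics} 19.

\bibitem[Duarte(2026)]{duarte2026}
Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal
assumptions. arXiv:2611.02239.

\bibitem[Duarte et~al.(2024)]{duarte2024}
Duarte, G., N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser (2024). An automated
approach to causal inference in discrete settings. \emph{Journal of the American
Statistical Association} 119.

\bibitem[Evans(2016)]{evans2016}
Evans, R.~J. (2016). Graphs for margins of Bayesian networks. \emph{Scandinavian Journal of
Statistics} 43.

\bibitem[Fang and Santos(2019)]{fang2019}
Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions.
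\emph{Review of Economic Studies} 86.

\bibitem[Fritz(2012)]{fritz2012}
Fritz, T. (2012). Beyond Bell's theorem: Correlation scenarios. \emph{New Journal of
Physics} 14.

\bibitem[Hoffman(1952)]{hoffman1952}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards} 49.

\bibitem[Ji et~al.(2023)]{ji2023}
Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on
partially identified causal effects. arXiv:2310.08115.

\bibitem[Masten and Poirier(2020)]{masten2020}
Masten, M.~A. and A. Poirier (2020). Inference on breakdown frontiers.
\emph{Quantitative Economics} 11.

\bibitem[Mn\"ev(1988)]{mnev1988}
Mn\"ev, N.~E. (1988). The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry:
Rohlin Seminar}, Lecture Notes in Mathematics 1346. Springer.

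\bibitem[Politis et~al.(1999)]{politis1999}
Politis, D.~N., J.~P. Romano, and M. Wolf (1999). \emph{Subsampling}. Springer.

\bibitem[Rosset et~al.(2018)]{rosset2018}
Rosset, D., N. Gisin, and E. Wolfe (2018). Universal bound on the cardinality of local
hidden variables in networks. \emph{Quantum Information and Computation} 18.

\bibitem[Rudas et~al.(1994)]{rudas1994}
Rudas, T., C.~C. Clogg, and B.~G. Lindsay (1994). A new index of fit based on mixture
methods for the analysis of contingency tables. \emph{Journal of the Royal Statistical
Society, Series B} 56.

\bibitem[Sachs et~al.(2023)]{sachs2023}
Sachs, M.~C., G. Jonzon, A. Sj\"olander, and E.~E. Gabriel (2023). A general method for
deriving tight symbolic bounds on causal effects. \emph{Journal of Computational and
Graphical Statistics} 32.

\bibitem[Semenova et~al.(2026)]{semenova2026}
Semenova, V., G. Khandamiryan, and Y. Korobka (2026). Efficient estimation of sharp bounds
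in a class of potential outcomes models. arXiv:2612.38350.

\bibitem[Steudel and Ay(2015)]{steudel2015}
Steudel, B. and N. Ay (2015). Information-theoretic inference of common ancestors.
\emph{Entropy} 17.

\bibitem[Tian and Pearl(2002)]{tian2002}
Tian, J. and J. Pearl (2002). A general identification condition for causal effects. In
\emph{Proceedings of the 18th National Conference on Artificial Intelligence}.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Voronin(2025)]{voronin2025}
Voronin, A. (2025). Linear programming approach to partially identified econometric models.
Preprint.

\end{thebibliography}
\end{document}
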